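\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Price of Switching Variables\\ in Nonconvex Abs-smooth Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

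\begin{abstract}
The abs-smooth Frank-Wolfe algorithm reaches a generalized Frank-Wolfe gap of $\eps$ in $\cO(\eps^{-2})$ iterations, regardless of the number of switching variables. We determine how much of its work can be saved by subsampling. Consider an average of $N\ge 6$ abs-smooth functions on a high-dimensional Euclidean unit ball. Each summand evaluates at most $s\ge1$ absolute values, and its piecewise linear models have Lipschitz and curvature constants at most one. For small $\eps$, we prove that randomized algorithms need $\Theta(\min\{N,s\eps^{-2}\}\,\eps^{-2})$ abs-linearizations of summands, if all other computation is free. Hence, linearizing all summands in every iteration is optimal up to $N=s\eps^{-2}$. Beyond that point the cost is linear in $s$, so that, unlike for smooth sums, there is no bound in terms of $\eps$ alone. The lower bound uses an error-correcting code which can be decoded with linearly many absolute values.
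\end{abstract}

\section{Introduction}
\label{sec:intro}
Regression and training problems ask for the minimization of an average of many functions over a compact convex set $C\subset\R^n$, that is,
\begin{equation}
\label{e:p}
\min_{x\in C}\; f(x)=\frac1N\sum_{i=1}^N f_i(x)\;.
\end{equation}
We study \eqref{e:p} for \emph{abs-smooth} summands, whose nonsmoothness comes from finitely many evaluations of the absolute value. Examples are $\ell_1$ losses, robust phase retrieval, and ReLU networks. Griewank \cite{Gr13} showed that algorithmic differentiation provides piecewise linear models of such functions with a quadratic error, the \emph{abs-linearizations}. Kreimeier, Pokutta, Walther, and Woodstock \cite{KPWW} built the abs-smooth Frank-Wolfe algorithm (ASFW) on these models. It drives a generalized Frank-Wolfe gap below $\eps$ within $\cO(\eps^{-2})$ iterations, which is the rate for smooth objectives. Convex objectives, momentum, and inexact subproblems were later treated in \cite{TPW26}.

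The number $s$ of absolute values, or \emph{switching variables}, appears in none of these rates. Two questions are raised in \cite[Section~5]{KPWW}: whether $s$ can be brought into the analysis, and whether the model can be replaced by a cheaper one in the manner of stochastic gradient descent. For \eqref{e:p}, the natural way to do the latter is to linearize only some of the summands. We will see that $s$ determines how many of them are needed.

For smooth summands, subsampling is very effective. Minibatch Frank-Wolfe needs $\cO(\eps^{-4})$ gradients \cite{RSPS16}, which is optimal for general stochastic gradient oracles \cite{BK26}. Variance reduction lowers this to $\cO(\min\{N+\sqrt N\eps^{-2},\eps^{-3}\})$ \cite{YSC19}. For the gradient norm, lower bounds of the orders $N+\sqrt N\eps^{-2}$ and $\eps^{-3}$ are proved in \cite{PTJ26} and \cite{ACDFSW23}, respectively. Bounds that do not depend on the number of kinks are known for nonsmooth problems as well. Weakly convex problems need $\cO(\eps^{-4})$ samples \cite{DD19}. So do general Lipschitz problems, if one settles for Goldstein stationarity with radius $\eps$ \cite{CMO23}. Getting close to an approximately stationary point of a Lipschitz function, which ASFW achieves, is intractable with local information \cite{KS22}. This result and the lower bounds in \cite{Ko26,LP26} do not apply to abs-linearizations, since one of these can reveal a piecewise linear function completely. Finally, \cite{Wu26} treats the maximum of a smooth finite sum over a dual variable, where the nonsmoothness lies outside the sum.

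In this article, we prove that the number of abs-linearizations of summands needed to reach a gap of $\eps$ is
\begin{equation}
\label{e:main}
\Theta\big(\min\{N,\;s\,\eps^{-2}\}\;\eps^{-2}\big)\;.
\end{equation}
Here $N\ge6$, each summand has at most $s\geq1$ switching variables, $\eps$ is small, $C$ is a Euclidean unit ball of high dimension, and the Lipschitz and curvature constants of the models are at most one. The lower bound holds for all randomized algorithms which query points of $C$, even with unlimited computation. The upper bound is attained by a minibatch version of ASFW whose subproblems are solved globally, as in the analysis of \cite{KPWW}.

Thus, for $N\le s\eps^{-2}$, no sampling or variance reduction scheme improves on ASFW by more than a constant factor. For large $N$, the smooth bound $\eps^{-3}$ turns into $\eps^{-4}$ with the first absolute value, and then grows in proportion to $s$. To our knowledge, no lower bound for abs-linearizations that grows with $s$ was known.

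The proof draws on several earlier ideas. Chains of randomly rotated coordinates come from \cite{WS16,CDHS20,ACDFSW23}. Peng, Tang, and Jia \cite{PTJ26} spread the secret of each stage of a chain over all summands, test it with a smooth threshold, and count the stages that end early. We use the same scheme. A nonsmooth penalty that forces the recovery of such a secret appears in \cite{Wu26}. Feldman \cite{Fe16} used efficiently decodable codes for lower bounds on uniform convergence, and narrow descent channels issuing from the tip of a cone appear in \cite{KS22}. Our main new ingredient combines these last two ideas. It is a piecewise linear penalty which hides $\Omega(s)$ signs in a ball of constant radius, uses $s$ absolute values per summand, has a bounded Lipschitz constant, and has no spurious first-order minimal points.

The rest of this section fixes the setting. Section~\ref{sec:algo} proves the upper bound. The penalty is constructed in Section~\ref{sec:block} and used for the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:final} collects limitations and open questions.

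\subsection{Abs-smooth functions}
Throughout, $\|\cdot\|$ is the Euclidean norm. Constants hidden by $\cO$, $\Omega$, and $\Theta$ are absolute.

\begin{definition}[Abs-smooth and abs-linear forms]
An \emph{abs-smooth form} of $f\colon\R^n\to\R$ with $s$ \emph{switching variables} $z\in\R^s$ is a representation
\[
z=F(x,z,|z|)\;,\qquad f(x)=\varphi(x,z,|z|)\;,
\]
where $F$ and $\varphi$ are continuously differentiable and $F_j$ depends only on $x$ and on $z_l,|z_l|$ with $l<j$. A possibly vector-valued function is \emph{abs-linear of size $s$} if it has such a representation with affine $F$ and $\varphi$ and at most $s$ switching variables.
\end{definition}

In \cite{KPWW}, $\varphi$ does not depend on $|z|$. One extra switching variable converts our forms to that convention. With ours, $s$ counts absolute values and $s=0$ is the smooth case. Affine operations do not add to the size. Each of $\max$, $\min$, and $a_+=\max\{a,0\}$ adds one, and $\clip(a;l,u)=\max\{l,\min\{a,u\}\}$ adds two.

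\subsection{The abs-linearization as an oracle}
Replace $F$ and $\varphi$ by their first-order Taylor polynomials at $(x,z(x),|z(x)|)$ and keep the absolute values. The value of the resulting abs-linear function at $x+\Delta x$ is written as $f(x)+\Delta f(x;\Delta x)$, and $\Delta f(x;\cdot)$ is the \emph{abs-linearization}. For instance, if $g$ and $B$ are smooth and $h$ is abs-linear, then the natural form of $f=g+h\circ B$ gives
\begin{equation}
\label{e:rule}
\Delta f(x;\Delta x)=\langle\nabla g(x),\Delta x\rangle+h\big(B(x)+B'(x)\Delta x\big)-h(B(x))\;.
\end{equation}
For \eqref{e:p} one has $\Delta f=\frac1N\sum_i\Delta f_i$.

\begin{definition}[Problem class]
\label{def:class}
Let $C$ be the closed unit ball of $\R^n$. The class $\cF(n,N,s)$ consists of the problems \eqref{e:p} in which every $f_i$ is given by an abs-smooth form with at most $s$ switching variables such that, for all $x,x'\in C$,
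\begin{enumerate}
\item $\Delta f_i(x;\cdot)$ is $1$-Lipschitz on $\R^n$,
\item $|f_i(x')-f_i(x)-\Delta f_i(x;x'-x)|\le\|x'-x\|^2$.
\end{enumerate}
\end{definition}

Subdividing segments shows that every $f_i$ is then $1$-Lipschitz on $C$. In the notation of \cite{KPWW}, we have normalized to $\beta=\gamma=1$ and $D=2$.

An \emph{oracle call} names an index $i$ and a point $x\in C$. It returns the values and first derivatives, at $(x,z(x),|z(x)|)$, of the maps $F$ and $\varphi$ that belong to $f_i$. These data determine $f_i(x)$ and the whole function $\Delta f_i(x;\cdot)$. An \emph{algorithm} chooses its calls and its output $\hat x\in C$ as measurable functions of a random seed and of the previous answers.

\section{A minibatch Frank-Wolfe algorithm for abs-smooth sums}
\label{sec:algo}
Section~\ref{sec:gap} relates the generalized gap to first-order minimality. Section~\ref{sec:conv} states the algorithm and proves the upper bound in \eqref{e:main}.

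\subsection{Optimality criterion}
\label{sec:gap}
For $x\in C$ and $\alpha\in(0,1]$, the generalized Frank-Wolfe gap of \cite{KPWW} and its local counterpart are
\[
G_\alpha(x)=\max_{v\in C}\frac{-\Delta f(x;\alpha(v-x))}{\alpha}\;,\qquad
G_0(x)=\max_{v\in C}\,-f'(x;v-x)\;.
\]
Both are nonnegative. Since $\Delta f(x;\cdot)$ and the directional derivative $f'(x;\cdot)$ agree near the origin \cite[Proposition~1.6]{KPWW}, we have $G_\alpha(x)=G_0(x)$ for all sufficiently small $\alpha$. The quantity $G_0$ does not depend on the form of $f$, and it vanishes exactly at the first-order minimal points.

\begin{lemma}
\label{l:flow}
Let $C$ be any compact convex set with diameter $D$, let $f$ be abs-smooth, let $x\in C$, and let $\gamma\ge0$. Suppose that $\Delta f(x;x'-x)\le f(x')-f(x)+\gamma\|x'-x\|^2$ for all $x'\in C$. Then, for every $\alpha\in(0,1]$,
\[
G_\alpha(x)\ge\inf\{G_0(x')\mid x'\in x+\alpha(C-x)\}-\alpha\gamma D^2\;.
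\]
\end{lemma}
\begin{proof}
Denote the infimum by $g$. The sets $C_a=x+a(C-x)$ increase with $a$, and $\psi(a)=\min_{C_a}f$ is Lipschitz on $[0,\alpha]$. Let $a<\alpha$ and let $x'$ attain $\psi(a)$. For $v\in C$ and small $\lambda>0$, we have $x'+\lambda(v-x')\in C_{(1-\lambda)a+\lambda}\subset C_{a+\lambda}$. Hence $\psi'(a)\le-G_0(x')\le-g$ wherever $\psi'$ exists, and $\psi(\alpha)\le f(x)-\alpha g$. Now apply the hypothesis to a minimizer over $C_\alpha$, whose distance from $x$ is at most $\alpha D$.
\end{proof}

\subsection{Convergence results}
\label{sec:conv}
Algorithm~\ref{alg:mb} is the fixed-horizon version of ASFW with a sampled model.

\begin{algorithm}[ht]
\caption{Minibatch ASFW}
\label{alg:mb}
\begin{algorithmic}[1]
\REQUIRE Point $x_0\in C$, step size $\alpha\in(0,1]$, batch size $b$, horizon $t$
\FOR{$j=0$ \textbf{to} $t-1$}
\STATE If $b\ge N$, set $\widehat\Delta_j=\Delta f(x_j;\cdot)$. Otherwise draw $i_1,\dots,i_b$ independently and uniformly, and set $\widehat\Delta_j=\frac1b\sum_{l}\Delta f_{i_l}(x_j;\cdot)$
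\STATE Compute $v_j\in\argmin_{v\in C}\widehat\Delta_j(\alpha(v-x_j))$
\STATE $x_{j+1}=(1-\alpha)x_j+\alpha v_j$
\ENDFOR
\STATE Return $\hat x=x_j$ for a uniformly random $j\in\{0,\dots,t-1\}$
\end{algorithmic}
\end{algorithm}

We use Maurer's vector contraction inequality \cite{Ma16}. Let $\psi_l\colon C\to\R$ and matrices $U_l$ satisfy $|\psi_l(v)-\psi_l(v')|\le\|U_l(v-v')\|$ on $C$. Then, for independent uniform signs $\epsilon_l$ and $\epsilon_{lr}$,
\begin{equation}
\label{e:maurer}
\EE\max_{v\in C}\sum_l\epsilon_l\psi_l(v)\le\sqrt2\;\EE\max_{v\in C}\sum_{l,r}\epsilon_{lr}(U_lv)_r\;.
\end{equation}

\begin{theorem}[Upper bound]
\label{theo:upper}
On $\cF(n,N,s)$, the output of Algorithm~\ref{alg:mb} satisfies
\[
\EE\,G_\alpha(\hat x)\le\frac{2}{\alpha t}+4\alpha+\sqrt{\frac{8(s+1)}{b}}\;,
\]
where the last term is absent if $b\ge N$. In particular, for $s\ge1$ and $\eps\in(0,1]$, a total of $\cO(\min\{N,s\eps^{-2}\}\eps^{-2})$ calls gives $G_{\eps/48}(\hat x)\le\eps$ with probability at least $3/4$.
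\end{theorem}
\begin{proof}
Let $b<N$ and condition on $x_j$. The model $\Delta f_i(x_j;\Delta x)$ depends on $\Delta x$ only through the at most $s+1$ numbers $\partial_xF\,\Delta x$ and $\partial_x\varphi\,\Delta x$, and it is $1$-Lipschitz. Hence \eqref{e:maurer} applies to $\psi_l(v)=\Delta f_{i_l}(x_j;\alpha(v-x_j))/\alpha$ with matrices $U_l$ that have at most $s+1$ orthonormal rows. Its right-hand side is $\sqrt2$ times the expected norm of a randomly signed sum of at most $b(s+1)$ unit vectors, and thus at most $\sqrt{2b(s+1)}$. By symmetrization,
\[
\EE\max_{v\in C}\frac{\Delta f(x_j;\alpha(v-x_j))-\widehat\Delta_j(\alpha(v-x_j))}{\alpha}\le\sqrt{\frac{8(s+1)}b}\;.
\]
Comparing $v_j$ with a minimizer of the exact model gives $\EE\,\widehat\Delta_j(\alpha(v_j-x_j))\le-\alpha G_\alpha(x_j)$. With Definition~\ref{def:class} we obtain
\[
\EE f(x_{j+1})\le f(x_j)-\alpha G_\alpha(x_j)+\alpha\sqrt{8(s+1)/b}+4\alpha^2\;.
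\]
For $b\ge N$, this holds without the square root term. Summing over $j$ and using $f(x_0)-f(x_t)\le2$ proves the first claim. For $\alpha=\eps/48$, $t=\lceil1152\eps^{-2}\rceil$, and $b=\lceil1152(s+1)\eps^{-2}\rceil$, each of the three terms is at most $\eps/12$. Markov's inequality proves the second claim.
\end{proof}

\begin{remark}
\label{rmk:convex}
If all models $\Delta f_i(x;\cdot)$ are convex, the factor $s$ can be avoided. Indeed, $b$ steps of the projected stochastic subgradient method solve the exact subproblem up to an expected error of $\cO(\alpha/\sqrt b)$ \cite{NJLS09}, so the descent argument above works with $b=\cO(\eps^{-2})$. A lower bound that grows with $s$ therefore has to use nonconvex models.
\end{remark}

\section{The piecewise linear building block}
\label{sec:block}
Our goal is a penalty that guides a point towards one of $2^{\Omega(k)}$ well-separated targets. It has to be an average of $k$ Lipschitz functions, each of which knows only one sign of the target. A minimum over all targets would need exponentially many absolute values. We instead take the targets from a code and locate the nearest one with a decoder.

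\subsection{Decoding with linearly many absolute values}
Expander codes can be decoded by circuits of size $\cO(k\log k)$ \cite{SS96}, which would cost a logarithm in \eqref{e:main}. We remove it by using that affine operations are free. After every round of error reduction we merge pairs of symbols into one real number, so that the next round works on half as many symbols. Each round is the median step on an expander known from sparse recovery \cite{BIR08}. The graphs come from a standard first-moment argument.

\begin{lemma}
\label{l:exp}
Let $n,u,\lambda$ be positive integers with $\lambda\ge2+\ln(n/u)$. There is a bipartite graph with $n$ left vertices of degree $d=32\lambda$ and $256du$ right vertices in which every set $V$ of at most $u$ left vertices has at least $\frac{31}{32}d|V|$ neighbors.
\end{lemma}
\begin{proof}
Split the right vertices into $d$ groups of size $256u$. Join each left vertex to an independent uniform vertex of each group. Expose the edges of a set of size $v\le u$ one at a time. Each hits an earlier endpoint with conditional probability at most $v/(256u)$. By Chernoff's bound, at least $dv/32=\lambda v$ of them do so with probability at most $(ev/(8u))^{\lambda v}\le(e^{-\lambda}v/u)^v$. There are at most $(en/v)^v$ such sets. The failure probability is thus at most $\sum_{v\ge1}(e^{1-\lambda}n/u)^v\le\sum_{v\ge1}e^{-v}<1$.
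\end{proof}

\begin{proposition}[Abs-linear decoding]
\label{prop:code}
There is an absolute constant $\delta\in(0,1/16]$ with the following property. For every power of two $k$, there are a set $\cK\subset\{-1,1\}^k$ and an abs-linear map $\Dec\colon\R^k\to\R^k$ of size $\cO(k)$ such that
\begin{enumerate}
\item $|\cK|\ge2^{0.99k}$, and $\cK$ is the intersection of $\{-1,1\}^k$ with an affine subspace,
\item $\Dec(p)=c$ whenever $p\in\R^k$ differs from $c\in\cK$ in at most $\delta k$ coordinates.
\end{enumerate}
In particular, distinct elements of $\cK$ differ in more than $\delta k$ coordinates.
\end{proposition}
\begin{proof}
After an affine change of variables we may work in $\{0,1\}^k$. Let $k=2^\ell$ and $\delta=2^{-\ell_0}$, with an integer $\ell_0\ge4$ to be chosen. For $0\le j\le\ell$, put
\[
k_j=2^{-j}k\;,\qquad t_j=4^{-j}\delta k\;,\qquad\lambda_j=j+\ell_0+2\;.
\]
For $j<\ell$, define the merging map $\Pi_j\colon\R^{k_j}\to\R^{k_{j+1}}$ by $(\Pi_jp)_i=p_{2i-1}+2^{2^j}p_{2i}$. For $c\in\{0,1\}^k$, let $c^{(0)}=c$ and $c^{(j+1)}=\Pi_jc^{(j)}$. The entries of $c^{(j)}$ are integers in $[0,2^{2^j})$, and $c^{(\ell)}=\sum_i2^{i-1}c_i$.

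\emph{The code.} For every $j$ with $t_j\ge1$, apply Lemma~\ref{l:exp} with $(n,u,\lambda)=(k_j,2t_j,\lambda_j)$. The graph has left degree $d_j=32\lambda_j$ and $r_j=2^{14}\lambda_jt_j$ right vertices. Let $H_j\in\{0,1\}^{r_j\times k_j}$ be its adjacency matrix. Each entry of $H_jc^{(j)}$ is a nonnegative integer of at most $2^{2^j}$ times the degree of its right vertex, and these degrees sum to $d_jk_j$. By the inequality of arithmetic and geometric means, $H_jc^{(j)}$ takes at most
\[
\big(1+2^{2^j}d_jk_j/r_j\big)^{r_j}\le2^{(2^j+\lambda_j)r_j}
\]
values as $c$ varies. Moreover,
\[
\sum_j(2^j+\lambda_j)r_j\le2^{14-\ell_0}k\sum_{j\ge0}4^{-j}\lambda_j(2^j+\lambda_j)=\cO(\ell_0^22^{-\ell_0})\,k\;.
\]
Fix $\ell_0$, independently of $k$, such that this is at most $k/100$. By the pigeonhole principle, there are vectors $a_j$ for which $\cK=\{c\in\{0,1\}^k\mid H_jc^{(j)}=a_j\text{ whenever }t_j\ge1\}$ has at least $2^{0.99k}$ elements. This proves the first statement.

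\emph{One round.} Let $t_j\ge1$ and $c\in\cK$. Suppose that $p\in\R^{k_j}$ differs from $c^{(j)}$ exactly on a set $S$ with $|S|\le t_j$. Subtract from each $p_i$ a median of the $d_j$ entries of $H_jp-a_j=H_j(p-c^{(j)})$ at the neighbors of $i$. The result equals $c^{(j)}_i$ if more than half of these neighbors have no neighbor in $S\setminus\{i\}$. Let $I$ be the set of all other indices. We claim that $|I|\le|S|/4$.

This is clear if $S$ is empty. Otherwise choose $I'\subset I$ with $|I'|=\min\{|I|,|S|\}$, and let $V=S\cup I'$. Since $|V|\le2|S|\le2t_j$, expansion implies that at most $d_j|V|/16\le d_j|S|/8$ edges leaving $V$ share their right endpoint with another such edge. Every $i\in I'$ has at least $d_j/2$ edges of this kind. Hence $|I'|\le|S|/4$, which forces $I'=I$ and proves the claim.

\emph{The decoder.} For $j=0,\dots,\ell-1$, perform the round above if $t_j\ge1$, and then apply $\Pi_j$. Merging does not increase the number of wrong entries, and $t_j<1$ means that there are none. By induction, at most $t_j$ entries are wrong at level $j$. Since $t_\ell<1$, we arrive at the integer $c^{(\ell)}$. Its binary digits are extracted from the top, using that the leading digit of an integer $a\in[0,2^i)$ is $\clip(a-2^{i-1}+1;0,1)$. A sorting network finds a median of $d$ numbers with at most $d^2$ absolute values. The total size is therefore at most $2k+\sum_jk_jd_j^2=\cO(k)$.
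\end{proof}

\subsection{A penalty without spurious first-order minimal points}
By the theorem of Figiel, Lindenstrauss, and Milman \cite{FLM77}, Euclidean $\R^k$ embeds linearly into $\ell_1^{\cO(k)}$ with distortion at most $2$. Hence there is a norm $\nu$ on $\R^k$ which is abs-linear of size $\cO(k)$ and satisfies $\|p\|\le\nu(p)\le2\|p\|$. Let $\eta=\sqrt\delta/2$, and write $\hat c=c/\sqrt k$ and $q=(w,p)\in\R\times\R^k$. For $c\in\cK$, define
\[
\Gamma_c=\{q\mid\nu(p-w\hat c)\le\eta w\}\;,\qquad\tau_c(q)=\big(w-\nu(p-w\hat c)/\eta\big)_+\;.
\]
The function $\tau_c$ is positively homogeneous, $(1+3/\eta)$-Lipschitz, and zero outside the cone $\Gamma_c$. Distinct codewords satisfy $\|\hat c-\hat c'\|>4\eta$, so two of these cones meet only at the origin. We will also use that
\begin{equation}
\label{e:round}
\|p-\hat c\|\le\eta\quad\Longrightarrow\quad\sqrt k\,c_ip_i\ge\tfrac12\ \text{ for all but at most $\delta k$ indices $i$}\;,
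\end{equation}
which holds because $\|\sqrt kp-c\|^2\le\delta k/4$.

\begin{lemma}
\label{l:sum}
The functions $\sum_{c\in\cK}\tau_c$ and $\sum_{c\in\cK}c_i\tau_c$, $1\le i\le k$, are abs-linear of size $\cO(k)$.
\end{lemma}
\begin{proof}
Write $\cK=\{c\in\{-1,1\}^k\mid Hc=a\}$, where $H$ has at most $k$ rows, and let
\[
\res(o)=\sum_i\big||o_i|-1\big|+\|Ho-a\|_1\;.
\]
There is a $\vartheta>0$, depending on $k$, with $\min_{c\in\cK}\nu(o-c)\le\vartheta\res(o)$ for all $o\in\R^k$. To see this, let $o^*$ be a sign vector nearest to $o$, so that $\|o-o^*\|_1\le\res(o)$. This settles the case $o^*\in\cK$. Otherwise $\|Ho^*-a\|_1$, and with it $\res(o)$, is bounded away from zero, while the $\ell_1$ distance from $o$ to $\cK$ is at most $\res(o)+2k$.

First let $w=1$. With $\clip$ applied to each coordinate, define
\[
o(p)=\Dec\big(\clip(2\sqrt kp;-1,1)\big)\;,\qquad
\psi(p)=\Big(1-\frac1\eta\Big[\nu\Big(p-\frac{o(p)}{\sqrt k}\Big)+\frac{\vartheta\res(o(p))}{\sqrt k}\Big]\Big)_+\;.
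\]
By the triangle inequality, the square bracket is at least $\min_c\nu(p-\hat c)$. So $\psi(p)=0$ if all $\tau_c(1,p)$ vanish. If $\tau_c(1,p)>0$, then $o(p)=c$ by \eqref{e:round} and Proposition~\ref{prop:code}, and hence $\psi(p)=\tau_c(1,p)\le1$. In both cases
\[
\sum_c\tau_c(1,p)=\psi(p)\;,\qquad\sum_cc_i\tau_c(1,p)=\clip\big(o_i(p);-\psi(p),\psi(p)\big)\;,
\]
and the right-hand sides are abs-linear of size $\cO(k)$.

Now multiply every constant term in these abs-linear forms by $w_+$, which adds one to the size. For $w>0$, the result is $w$ times the old value at $p/w$, as required by homogeneity. For $w\le0$, it equals its value at $w=0$, which is zero by continuity.
\end{proof}

The intermediate quantities in this proof may have huge Lipschitz constants. This is harmless, because the final result is an exact formula for a well-behaved function.

We call $q=(w,p)$ \emph{aligned} with $c\in\{-1,1\}^k$ if $\sqrt k\,c_ip_i\ge1/2$ for at least $15k/16$ indices $i$.

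\begin{proposition}[Building block]
\label{prop:block}
There are absolute constants $\kappa_0,\Lambda\ge1$ with the following property. For every power of two $k$, there are a set $\cK\subset\{-1,1\}^k$ with $|\cK|\ge2^{0.99k}$ and $\Lambda$-Lipschitz functions $h_1,\dots,h_k\colon\R^{1+k}\times\R\to\R$ such that
\begin{enumerate}
\item every $h_i$ is abs-linear of size $\kappa_0k$, and of size $1$ if $k=1$,
\item if $c\in\cK$ and $q$ is not aligned with $c$, then $P_c=\frac1k\sum_ih_i(\cdot,c_i)$ satisfies $P_c'(q;d)\le-1$ for a unit vector $d$ with $\langle d,q\rangle\le2$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $k=1$, take $\cK=\{-1,1\}$, $h_1(q,B)=|p-B|$, and $d=(0,c)$.

For $k\ge2$, take $\cK$ from Proposition~\ref{prop:code}. Let $\bar\tau_c=\min\{\tau_c,1\}$, $E=\sum_c\bar\tau_c$, and $E_i=\sum_cc_i\bar\tau_c$. At any point at most one term of these sums is nonzero. So $E$ and $E_i$ are $2(1+3/\eta)$-Lipschitz, and they arise by clipping the functions of Lemma~\ref{l:sum} to $[-1,1]$. Therefore
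\[
h_i(q,B)=|w|+\nu(p)-5E(q)+\frac5\delta\big(|E_i(q)-B|+E(q)-1\big)
\]
has the required size and Lipschitz constant. We have $|E_i-c_i|=1-c_iE_i$, and $1-\langle c,c'\rangle/k>2\delta$ for distinct codewords. Averaging over $i$ gives
\[
P_c(q)=|w|+\nu(p)-5\bar\tau_c(q)+\sum_{c'\ne c}a_{c'}\bar\tau_{c'}(q)\qquad\text{with}\quad a_{c'}=\frac5\delta\Big(1-\frac{\langle c,c'\rangle}{k}\Big)-5>0\;.
\]

If $q\notin\Gamma_c$, let $d=-q/\|q\|$. On the segment from $q$ to the origin, $\bar\tau_c$ vanishes and the other $\bar\tau_{c'}$ do not increase. Hence $P_c'(q;d)\le-(|w|+\nu(p))/\|q\|\le-1$.

If $q\in\Gamma_c$ is not aligned with $c$, then $0\le w<1$. Indeed, for $w\ge1$, applying \eqref{e:round} to $p/w$ would give alignment. Thus $\|q\|\le2$ and $\tau_c(q)<1$. Let $d=(1,\hat c)/\sqrt2$. Moving along $d$ stays in $\Gamma_c$, where the other $\bar\tau_{c'}$ vanish. It increases $\bar\tau_c$ at the rate $1/\sqrt2$, and $|w|+\nu(p)$ at a rate of at most $3/\sqrt2$. Hence $P_c'(q;d)\le-\sqrt2$.
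\end{proof}

\section{The lower bound}
\label{sec:lower}
This section proves our main result.

\begin{theorem}[Lower bound]
\label{theo:lower}
There are absolute constants $\kappa,\eps_0>0$ such that the following holds for all $s\ge1$, $N\ge6$, $\eps\in(0,\eps_0]$, and $n\ge\kappa^{-1}\eps^{-2}(s+\ln(1/\eps))$. For every randomized algorithm which makes at most
\[
\kappa\,\min\{N,s\eps^{-2}\}\,\eps^{-2}
\]
oracle calls, there is a problem in $\cF(n,N,s)$ on which, with probability at least $3/4$, the output $\hat x$ satisfies
\[
G_\alpha(x)>\eps\qquad\text{for all }\alpha\in[0,1]\text{ and all }x\in C\text{ with }\|x-\hat x\|\le\eps\;.
\]
\end{theorem}

Section~\ref{sec:constr} defines the hard problems. Section~\ref{sec:biggap} shows that their gap is large until a last hidden coordinate has been found, and Section~\ref{sec:count} shows that finding it takes many calls.

\subsection{Constructing the hard problems}
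\label{sec:constr}
The problem has $T\approx\eps^{-2}$ stages. The direction that leads to the next stage becomes visible only when a register of $m$ blocks matches $m$ secret codewords. Each summand knows one sign of one of them. After scaling, the relevant slopes are of order $\eps$, while a summand may have slope one. This leaves room for $m\approx\eps^{-2}$ blocks, each of which holds $k\approx s$ signs. All stages use the same register, so they also share their switching variables.

Let $T$ be a positive integer and $R=6\sqrt T$. We work on the ball $RC$ and rescale at the end. Let $k$ be the largest power of two with $k\le\max\{1,\min\{s/\kappa_0,N/2\}\}$, and put $m=\min\{T,\lfloor N/(2k)\rfloor\}$ and $M=mk$. Then the functions $h_i$ of Proposition~\ref{prop:block} are abs-linear of size $s$, and
\begin{equation}
\label{e:M}
\min\{N/4,\;sT/(2\kappa_0)\}\le M\le\min\{N/2,\;sT\}\;.
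\end{equation}
The variables are
\[
x=(\xi,q_1,\dots,q_m,\zeta)\in\R^{n_0}\times(\R^{1+k})^m\times\R\;,\qquad q_a=(w_a,p_a)\;.
\]
The hidden data are orthonormal vectors $u_1,\dots,u_T$ in the first factor and sign vectors $c^0,\dots,c^{T-1}\in\cK^m$. We abbreviate $y_j=\langle u_j,x\rangle$.

Fix four $C^\infty$ functions on $\R$:
\begin{itemize}
\item $\theta$ has values in $[0,\pi/2]$, equals $0$ on $(-\infty,1]$, and equals $\pi/2$ on $[2,\infty)$;
\item $\rho$ has values in $[0,1]$, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[3/4,\infty)$;
\item $\sigma$ is odd, has values in $[-1,1]$, and equals $1$ on $[1/2,\infty)$;
\item $\Psi$ vanishes on $[-1/2,1/2]$, and $0\le\Psi'\le1$, with $\Psi'=1$ on $(-\infty,-1]\cup[1,2]$ and $\Psi'=0$ on $[3,\infty)$.
\end{itemize}
The current stage is selected by the weights
\[
\omega_j(x)=\sin^2\theta(y_j)\prod_{l>j}\cos^2\theta(y_l)\;,\qquad0\le j\le T\;,
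\]
where the first factor is $1$ for $j=0$. Define
\begin{gather*}
S_j(x)=\frac1M\sum_{a,i}c^j_{ai}\,\sigma(\sqrt Mp_{ai})\;,\qquad
B_{ai}(x)=\sum_{j=0}^{T-1}\omega_j(x)\,c^j_{ai}\;,\\
W(x)=-2\sum_{j=0}^{T-1}\omega_j(x)\,\rho(S_j(x))\arctan y_{j+1}\;.
\end{gather*}

\begin{lemma}
\label{l:smooth}
The gradients and Hessians of $W$ and of all $B_{ai}$ are bounded in operator norm by an absolute constant $L_0\ge1$.
\end{lemma}
\begin{proof}
Restrict all functions to a line with unit direction $d$, and denote derivatives along it by dots. Consider the unit vector $\psi=\bigotimes_{l=1}^T(\cos\theta(y_l),\sin\theta(y_l))$, whose entries are indexed by $\{0,1\}^T$. Then $\omega_j$ is the sum of the squared entries whose index has its last $1$ at position $j$, with $j=0$ for the zero index.

Let $\psi^l$ and $\psi^{ll'}$ arise from $\psi$ by turning the factor $l$, or the factors $l$ and $l'$, through a right angle. Together with $\psi$, these vectors are orthonormal. With $d_l=\langle u_l,d\rangle$ and $a_l=\theta'(y_l)d_l$, we have
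\[
\dot\psi=\sum_la_l\psi^l\;,\qquad
\ddot\psi=\sum_l\theta''(y_l)d_l^2\psi^l-\sum_la_l^2\,\psi+2\sum_{l<l'}a_la_{l'}\psi^{ll'}\;.
\]
Since $\sum_ld_l^2\le1$, both vectors have norm $\cO(1)$. Consequently
\[
\sum_j\omega_j=1\;,\qquad\sum_j|\dot\omega_j|\le2\|\dot\psi\|=\cO(1)\;,\qquad\sum_j|\ddot\omega_j|\le2\|\dot\psi\|^2+2\|\ddot\psi\|=\cO(1)\;.
\]
Also $|\dot S_j|\le\sup|\sigma'|$ and $|\ddot S_j|\le\sup|\sigma''|$. So the coefficients of the $\omega_j$ in $W$ and $B_{ai}$ are uniformly bounded together with their first two derivatives. The product rule gives the claim.
\end{proof}

Put $A=64(L_0+1)$, $L_1=L_0+A\Lambda(1+L_0)$, and
\[
g(x)=W(x)-(L_1+1)\sum_{j=1}^T\Psi(y_j)\;.
\]
We now list the summands $\Phi_1,\dots,\Phi_N$. For every pair $(a,i)$, take $\lfloor N/(2M)\rfloor$ copies of
\begin{equation}
\label{e:type1}
g(x)+A\,h_i\big(\sqrt m\,q_a,B_{ai}(x)\big)\;.
\end{equation}
Together they make up a fraction $\chi_0\in[1/4,1/2]$ of all summands. Divide the others as evenly as possible among the three forms
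\begin{equation}
\label{e:type2}
g(x)+\min\big\{0,\;\mu\big(2+\sin(\zeta/\mu+2\pi l/3)\big)\big\}\;,\qquad l=1,2,3\;,
\end{equation}
with a constant $\mu>0$ fixed below. Since $N\ge6$, each of them receives a fraction $\chi_l\ge1/12$. Every summand has at most $s$ switching variables.

The minimum in \eqref{e:type2} is identically zero, but its abs-linearization is not. A form with this property was noted in \cite[Section~2]{TPW26}. Here its only purpose is to keep the gap large for large $\alpha$. The average of the summands is
\begin{equation}
\label{e:Phi}
\Phi=V-(L_1+1)\sum_j\Psi(y_j)\;,\qquad V=W+\frac{\chi_0A}{M}\sum_{a,i}h_i(\sqrt m\,q_a,B_{ai})\;.
\end{equation}
By \eqref{e:rule}, Lemma~\ref{l:smooth}, and $\frac1m\sum_a\sqrt m\|\Delta q_a\|\le\|\Delta x\|$, both $V$ and $\Delta V(x;\cdot)$ are $L_1$-Lipschitz. Let $\Delta^\circ\Phi$ be the abs-linearization of the form \eqref{e:Phi}. The average of the abs-linearizations of the summands is
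\begin{equation}
\label{e:DPhi}
\Delta\Phi(x;\Delta x)=\Delta^\circ\Phi(x;\Delta x)+\sum_{l=1}^3\chi_l\min\{0,\;\mu(2+\sin\phi_l)+\Delta\zeta\cos\phi_l\}\;,
\end{equation}
where $\phi_l=\zeta/\mu+2\pi l/3$. The Hessians of $g$ and $B_{ai}$ are $\cO(1)$, and the argument $\sqrt m\,q_a$ is linear. By \eqref{e:rule}, the model errors of \eqref{e:type1} and of \eqref{e:Phi} are therefore at most $L_2\|\Delta x\|^2$ for an absolute constant $L_2\ge1$. Finally, we fix
\[
r=\frac1{300L_1}\;,\qquad\mu=\frac{r^2}{192L_2}\;.
\]

\subsection{Bounding the gap from below}
\label{sec:biggap}
Let $x^\circ=\sum_j\clip(y_j;0,3)\,u_j$, so that $\|x^\circ\|\le R/2$. We call a vector $d$ \emph{admissible} at $x$ if $\|d\|\le1$, $\langle d,x\rangle\le3$, and $\langle d,x^\circ\rangle\le3$.

\begin{lemma}
\label{l:descent}
At every $x$ with $y_T\le2$, there is an admissible $d$ with $\Phi'(x;d)\le-1$.
\end{lemma}
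\begin{proof}
If some $y_j$ lies in $(-\infty,-1]\cup[1,2]$, take $d=u_j$. Then $\Phi'(x;d)\le L_1-(L_1+1)=-1$.

Otherwise all $y_j$ lie in $(-1,1)\cup(2,\infty)$. Let $J$ be the largest index with $y_J>2$, or $J=0$ if there is none. Then $J<T$. Near $x$ we have $\omega_J=1$, and all other weights vanish. Hence, near $x$,
\[
V=-2\rho(S_J)\arctan y_{J+1}+\frac{\chi_0A}{m}\sum_{a=1}^mP_{c^J_a}(\sqrt m\,q_a)\;.
\]
If $S_J(x)\ge3/4$, take $d=u_{J+1}$. Since $|y_{J+1}|<1$ and $\Psi'\ge0$, we get $\Phi'(x;d)\le-1$.

Now let $S_J(x)<3/4$. A block for which $\sqrt m\,q_a$ is aligned with $c^J_a$ contributes at least $7/(8m)$ to $S_J$, and any other block at least $-1/m$. Since $\frac{15}{16}\cdot\frac78-\frac1{16}>\frac34$, more than $m/16$ blocks are not aligned. For each of these, let $d_a$ be the unit vector that Proposition~\ref{prop:block} provides at $\sqrt m\,q_a$. Let $d$ equal $d_a/\sqrt m$ on these blocks and zero elsewhere. Then $\|d\|\le1$, $\langle d,x\rangle\le2$, $\langle d,x^\circ\rangle=0$, and
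\[
\Phi'(x;d)\le L_0-\chi_0A/16\le-1\;.\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:gap}
Suppose that $R\ge8/r$, and let $G^\Phi_\alpha$ denote the gap of $\Phi$ on $RC$, formed with \eqref{e:DPhi}. Then $G^\Phi_\alpha(x)\ge rR/100$ for all $\alpha\in[0,1]$ and all $x\in RC$ with $y_T\le1$.
\end{proposition}
\begin{proof}
We first turn admissible directions into feasible ones. For any $x\in RC$ and any $d$ admissible at $x$, put
\begin{equation}
\label{e:v}
v=x+2r^2(x^\circ-x)+rR\,d\;.
\end{equation}
The point $(1-2r^2)x+2r^2x^\circ$ has norm at most $(1-r^2)R$, and its inner product with $d$ is at most $3$. Hence
\[
\|v\|^2\le(1-r^2)^2R^2+6rR+r^2R^2\le R^2\;,
\]
because $r\le1/2$ and $rR\ge8$. The correction $2r^2(x^\circ-x)$ has norm at most $3r^2R=rR/(100L_1)$. Moreover, $\Psi'(y_j)\langle u_j,x^\circ-x\rangle\ge0$ for all $j$. Since $V$ and $\Delta V(x;\cdot)$ are $L_1$-Lipschitz, it follows that
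\begin{equation}
\label{e:corr}
\Phi'(x;v-x)\le rR\,\Phi'(x;d)+\frac{rR}{100}\;,\qquad
\Delta^\circ\Phi(x;\alpha(v-x))\le\Delta^\circ\Phi(x;\alpha rRd)+\frac{\alpha rR}{100}\;.
\end{equation}
By the first inequality and Lemma~\ref{l:descent}, $G^\Phi_0\ge rR/2$ at all points of $RC$ with $y_T\le2$. This covers $\alpha=0$. From now on, let $y_T\le1$ at $x$.

Suppose that $0<\alpha rR<12\mu$. Then $2\alpha R\le1$, so $y_T\le2$ on $x+\alpha(RC-x)$. Since $\Delta\Phi\le\Delta^\circ\Phi$, Lemma~\ref{l:flow} applies with $\gamma=L_2$ and $D=2R$. It gives
\[
G^\Phi_\alpha(x)\ge\frac{rR}2-4\alpha L_2R^2\ge\frac{rR}2-\frac{48L_2\mu R}{r}=\frac{rR}4\;.
\]

Suppose that $\alpha rR\ge12\mu$. Let $d$ be a unit vector along the $\zeta$-axis with $\langle d,x\rangle\le0$. It is admissible. Take $v$ from \eqref{e:v} and $\Delta x=\alpha(v-x)$. The form \eqref{e:Phi} does not involve $\zeta$, so \eqref{e:corr} gives $\Delta^\circ\Phi(x;\Delta x)\le\alpha rR/100$. The $\zeta$-components of $x^\circ-x$ and $d$ do not have opposite signs, so $|\Delta\zeta|\ge\alpha rR$. One of the three equally spaced angles satisfies $\Delta\zeta\cos\phi_l\le-|\Delta\zeta|/2$. Its minimum in \eqref{e:DPhi} is at most $3\mu-\alpha rR/2\le-\alpha rR/4$. Therefore $G^\Phi_\alpha(x)\ge rR(\frac1{48}-\frac1{100})\ge rR/100$.
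\end{proof}

\subsection{Counting the oracle calls}
\label{sec:count}
We now draw the hidden data at random. Let $(u_1,\dots,u_T)$ be a uniformly distributed orthonormal frame, and let $c^0,\dots,c^{T-1}$ be uniform on $\cK^m$, all independent.

\begin{proposition}
\label{prop:info}
Let $n_0\ge T+8R^2\ln(32MT^2)$. If an algorithm makes at most $MT/256$ calls to $\Phi_1,\dots,\Phi_N$ at points of $RC$ and returns $\hat x\in RC$, then $|\langle u_T,\hat x\rangle|<1/2$ with probability at least $3/4$.
\end{proposition}
\begin{proof}
We may fix the seed of the algorithm. For $0\le j<T$, define the \emph{$j$-truncated forms} by replacing $\Psi(y_l)$ and $\theta(y_l)$ by zero for all $l>j$. They have three properties.
\begin{enumerate}
\item[(a)] They depend only on $u_1,\dots,u_{j+1}$ and $c^0,\dots,c^j$.
\item[(b)] If $S_j(x)<1/2$, then the term of $W$ with index $j$ vanishes near $x$. Without this term, a truncated summand does not depend on $u_{j+1}$, and it depends on at most one entry of $c^j$.
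\item[(c)] If $|y_l|<1/2$ at $x$ for all $l>j$, they agree with the true forms near $x$.
\end{enumerate}
Run the algorithm in the following game, which starts at level $0$. At level $j$, a call at $x$ is answered from the $j$-truncated forms. Afterwards the level increases by one if $S_j(x)\ge1/2$. The game stops if it reaches level $T$. We bound the probabilities of two events in this game.

\emph{A direction is guessed.} Consider the $t$-th point that the algorithm produces, be it a query or the output. By (a) and (b), the event that it is produced at level $j$, and the point itself on this event, are determined by $u_1,\dots,u_j$ and the sign vectors. Given these, each $u_l$ with $l>j$ is uniform on the unit sphere of a space of dimension $n_0-j$. By the usual bound for spherical caps, $|y_l|\ge1/2$ holds at this point with conditional probability at most $2\exp(-(n_0-T)/(8R^2))$. There are at most $2MT$ points and $T$ indices. So, with probability at least $7/8$, every point satisfies $|y_l|<1/2$ for all $l$ above its level.

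\emph{Level $T$ is reached.} Call a level \emph{short} if it is reached and then left after at most $M/128$ calls. Fix the frame and $c^0,\dots,c^{j-1}$. By (a), these determine the run until it enters level $j$. From there, simulate the algorithm with answers from the $j$-truncated forms without the term in (b). The simulation produces the same queries as the game, up to and including the one that leaves level $j$. Each of its answers reveals at most one entry of $c^j$.

Suppose for a moment that $c^j$ is uniform on all of $\{-1,1\}^M$. Consider one of the first $\lfloor M/128\rfloor$ simulated queries $x$. The entries revealed before it contribute at most $1/128$ to $S_j(x)$, and the others are conditionally independent uniform signs. Hoeffding's inequality bounds the probability of $S_j(x)\ge1/2$ by $\exp(-\frac M2(\frac12-\frac1{128})^2)\le e^{-M/9}$. The true distribution of $c^j$ has density at most $2^{M/100}$ with respect to the uniform one. Hence level $j$ is short with probability at most
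\[
2^{M/100}\,\frac M{128}\,e^{-M/9}\le\frac M{128}\,e^{-M/10}\le\frac1{16}\;.
\]
To reach level $T$ within $MT/256$ calls, at least $T/2$ levels must be short. By Markov's inequality, this has probability at most $1/8$.

With probability at least $3/4$, neither event occurs. By (c) and induction on the calls, the game then coincides with the true run. Its output is produced at a level below $T$, so $|\langle u_T,\hat x\rangle|<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
We have $\|\nabla g\|\le L_0+(L_1+1)\sqrt T$ and $m\le T$. By \eqref{e:rule} and Lemma~\ref{l:smooth}, there is thus an absolute constant $L_3\ge1$ such that every $\Delta\Phi_i(x;\cdot)$ is $L_3R$-Lipschitz and has a model error of at most $L_3\|\Delta x\|^2$. Hence the functions
\[
f_i(x)=\frac{\Phi_i(Rx)}{L_3R^2}
\]
define a problem in $\cF(n,N,s)$. A call to $f_i$ at $x$ is equivalent to a call to $\Phi_i$ at $Rx$, and $G_\alpha(x)=G^\Phi_\alpha(Rx)/(L_3R^2)$.

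Choose $T=\lfloor(r/(1200L_3\eps))^2\rfloor$. If $\eps_0$ is small enough, then $T=\Theta(\eps^{-2})$ and $8/r\le R\le r/(200L_3\eps)$. By \eqref{e:M}, if $\kappa$ is small enough, then the number of calls is at most $MT/256$, and $n_0=n-m-M-1$ satisfies the hypothesis of Proposition~\ref{prop:info}. So $|\langle u_T,R\hat x\rangle|<1/2$ with probability at least $3/4$ over the hidden data and the seed. For some fixed hidden data, the same holds over the seed alone.

Since $\eps R\le1/2$, every $x\in C$ with $\|x-\hat x\|\le\eps$ then satisfies $\langle u_T,Rx\rangle\le1$. Proposition~\ref{prop:gap} gives $G_\alpha(x)\ge r/(100L_3R)\ge2\eps$ for all $\alpha\in[0,1]$.
\end{proof}

\begin{corollary}[Oracle complexity]
\label{cor:main}
Let $s\ge1$, $N\ge6$, and $\eps\in(0,\eps_0]$. In the worst case over $n$ and $\cF(n,N,s)$, a total of $\Theta(\min\{N,s\eps^{-2}\}\eps^{-2})$ calls is necessary and sufficient to return, with probability at least $3/4$,
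\begin{enumerate}
\item a point $\hat x$ with $G_\alpha(\hat x)\le\eps$ for some $\alpha\in(0,1]$, or likewise
\item a point $\hat x$ within distance $\eps$ of some $x\in C$ with $f'(x;v-x)\ge-\eps$ for all $v\in C$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{theo:lower} gives both lower bounds, and Theorem~\ref{theo:upper} gives the first upper bound. For the second, apply Theorem~\ref{theo:upper} with $\eps/2$, so that $\alpha=\eps/96$. On success, Lemma~\ref{l:flow} shows that the infimum of $G_0$ over $\hat x+\alpha(C-\hat x)$ is at most $\eps/2+4\alpha<\eps$. This set lies within distance $2\alpha$ of $\hat x$.
\end{proof}

\section{Summary and outlook}
\label{sec:final}
Abs-smooth and smooth problems share the iteration bound $\cO(\eps^{-2})$, but they differ once the cost of a model is counted by summands. On the class of Definition~\ref{def:class}, any method that keeps the rate $\cO(1/\sqrt t)$ over $t$ iterations must, in the worst case, linearize on average $\Omega(\min\{N,st\})$ summands per iteration. Plain minibatching attains this bound. By the second part of Corollary~\ref{cor:main}, the same complexity holds for a target that does not depend on the chosen abs-smooth form.

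The result concerns oracle calls in exact arithmetic and in high dimension. It says nothing about the cost of the subproblems, or about block activation of coordinates instead of summands. Our class bounds the Lipschitz constants of the models, but not the entries of the matrices that represent them. The decoder uses this freedom: it has exponentially large weights, and its absolute values are deeply nested.

Two questions remain. First, we do not know the correct dependence on $s$ for forms of bounded nesting depth and moderate weights, such as shallow ReLU networks. Second, Remark~\ref{rmk:convex} shows that convex models remove the factor $s$. It would be useful to have a measure of nonconvexity, computable from the abs-linearization, that interpolates between $\eps^{-4}$ and $s\eps^{-4}$.

\end{document}
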